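# Sharp lower bounds for globally valid relaxations of bounded bivariate monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Richard and Tawarmalani described the convex hulls of the covering set $x_1^{b_1}x_2^{b_2}\ge x_3$ and the packing set $x_1x_2^{b_2}\le x_3$ over a positive box, for $b_1,b_2\ge1$. Some of their nonlinear inequalities are valid on only part of the hull. We determine the cost of removing this restriction without adding variables. Under their normalization of the bounds, and with $b_2>1$ in the packing case, each hull has two explicit intervals of slopes. Let $J\le2$ count the endpoints of these intervals that are interior to their union. Unless the intervals meet in a single point, the smallest valid linear matrix inequality that approximates the hull within $\epsilon$ has order $(J/(4\pi^2)+o(1))\log^2(1/\epsilon)$. If $J\ge1$, valid polynomial inequalities, convex or not, reach this accuracy only if their squared degrees sum to $\Omega(\log^2(1/\epsilon))$. For a bilinear term with $J\ge1$, the least number of constraints is $\Theta(\epsilon^{-1/4})$ for second-order cones and $\Theta(\log^2(1/\epsilon))$ for quartics.

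## 1 Introduction

Global optimization solvers relax a factorable program one term at a time. For the term $x_3=x_1x_2$ with bounds on $x_1$ and $x_2$, the inequalities of McCormick [12] give the convex hull [1]. When $x_3$ is bounded as well, the hull need not be polyhedral. Belotti et al. [8] describe it by infinitely many linear inequalities, and exact conic descriptions with auxiliary variables follow from [3, 17]. Nguyen, Richard and Tawarmalani [14] give closed-form descriptions, in the original variables, of the hulls of

$$
\begin{aligned}
S^{\ge}&=\{x\in[l,u]\mid x_1^{b_1}x_2^{b_2}\ge x_3\},\\
S^{\le}&=\{x\in[l,u]\mid x_1x_2^{b_2}\le x_3\},\\
S^{=}&=\{x\in[l,u]\mid x_1x_2^{b_2}=x_3\},
\end{aligned}
$$

where $[l,u]\subset\mathbb R^3$, $l>0$ and $b_1,b_2\ge1$. Anstreicher et al. [4] express the bilinear case through at most three second-order cone constraints. Belotti [7] treats bounded monomials on two-variable cones.

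The descriptions in [4, 14] are piecewise. Each nonlinear inequality comes with a region, and both papers note that it may cut off feasible points outside that region. Such inequalities cannot simply be added to a convex relaxation. We ask how well the hull can be described by constraints that are valid everywhere and use no new variables.

Call $R\subseteq\mathbb R^3$ an *$\epsilon$-relaxation* of a hull $K$ if $K\subseteq R$ and every point of $R$ is within distance $\epsilon$ of $K$. We fix $K$, let $\epsilon\to0$, and write $L=\log(1/\epsilon)$ for the natural logarithm. A *linear matrix inequality* (LMI) of order $m$ is a constraint $A(x)\succeq0$, where $A$ is an affine map into the Hermitian $m\times m$ matrices. A system of LMIs is a single block-diagonal LMI.

For the normalized instances listed in Section 2, the answer depends on two explicit intervals $I_0,I_1$. We call an endpoint of $I_0$ or $I_1$ a *junction* if it is interior to $I_0\cup I_1$, and let $J\le2$ be the number of junctions. We prove three results.

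1. Unless $I_0\cap I_1$ is a single point, the least order of an LMI that defines an $\epsilon$-relaxation is $(J/(4\pi^2)+o(1))L^2$ (Theorem 3.7). The exponents and bounds affect the leading constant only through $J$.
2. For a bilinear term whose intervals are nonempty and different, and for fixed $d$, the least number of LMIs of order $d$ is $\Theta(\epsilon^{-1/(2d)})$ (Theorem 3.8).
3. If $J\ge1$, polynomial inequalities of degrees $d_\nu$ define an $\epsilon$-relaxation only if $\sum_\nu d_\nu^2\ge L^2/(12\pi^2)-O(L)$. For a bilinear term this is tight up to a constant factor at every degree between $4$ and $L$ (Theorem 4.3).

In particular, when $J\ge1$, no finite system of valid polynomial inequalities can replace the regions in [4, 14].

We are not aware of earlier lower bounds of this kind for these hulls. Barvinok [5] approximates general convex bodies by projections of spectrahedra. O'Reilly and Chandrasekaran [15] bound the worst-case error of spectrahedral approximation over all Lipschitz convex functions. The work closest to our upper bound is that of Fawzi et al. [10] and Faust and Fawzi [9]. They turn rational approximations of operator monotone and operator convex functions into semidefinite approximations, with root-exponential convergence in [9]. That rate goes back to Newman [13], and Stahl [20] found its exact form for $|x|$. Our lower bound adapts Newman's logarithmic integral, but it applies to every LMI, whether or not it comes from a rational approximant.

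The qualitative obstruction to an exact polynomial description is classical [2]. For one polynomial, the quantitative question resembles sign-representing the conjunction of two majority functions, for which [6, 19] give matching logarithmic bounds. We handle arbitrary systems through the area of amoebas [16].

In Section 2, we put the hulls in a common form and describe their shape at a junction. Section 3 treats LMIs and Section 4 treats polynomial inequalities. Section 5 lists what remains open.

## 2 Preliminary results

Throughout, $K=\operatorname{conv}(S)$, where $S$ satisfies one of the following assumptions.

**(A1)** $S=S^\ge$, with $l_1=l_2=1$, $u_1\ge u_2>1$, $l_3<u_3$, and
$$1\le l_3\le\min\{u_1^{b_1},u_2^{b_2}\},\qquad \max\{u_1^{b_1},u_2^{b_2}\}\le u_3\le u_1^{b_1}u_2^{b_2}.$$

**(A2)** $S=S^\le$, with $b_2>1$, $l_2=l_3=1$, $u_2,u_3>1$, $l_1<u_1$, and
$$u_2^{-b_2}\le l_1\le\min\{1,u_2^{-b_2}u_3\},\qquad \max\{1,u_2^{-b_2}u_3\}\le u_1\le u_3.$$

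**(A3)** $S=S^=$, with $b_1=b_2=1$ and bounds as in (A1). This is the *bilinear term*.

The conditions on the bounds are the normalizations of [14]. In each case $K$ is compact and has nonempty interior.

Under (A1) or (A3), set $y=(x_1,x_2)$, $\lambda_1=(x_3-l_3)/(u_3-l_3)$, $h(\alpha)=\alpha^{b_1/(b_1+b_2)}$, and
$$I_0=\tfrac{b_1}{b_2}\big[l_3^{-1/b_1},\,l_3^{1/b_2}\big],\qquad I_1=\tfrac{b_1}{b_2}\big[(u_3/u_1^{b_1+b_2})^{1/b_2},\,(u_2^{b_1+b_2}/u_3)^{1/b_1}\big].$$
Under (A2), set $y=(-x_2,x_3)$, $\lambda_1=(x_1-l_1)/(u_1-l_1)$, $h(\alpha)=-\alpha^{b_2/(b_2-1)}$, and
$$I_0=b_2\big[l_1^{1/b_2},\,l_1u_2^{b_2-1}\big],\qquad I_1=b_2\big[u_1,\,u_1^{1/b_2}u_3^{1-1/b_2}\big].$$
In all cases $h$ is analytic and $h''<0$ on $(0,\infty)$. Let $\lambda_0=1-\lambda_1$. For $\alpha>0$ and $i=0,1$, define
$$h_i(\alpha)=\min\{\alpha y_1+y_2\mid x\in S,\ \lambda_i=1\},\qquad \ell_\alpha(x)=\alpha y_1+y_2-\lambda_0h_0(\alpha)-\lambda_1h_1(\alpha).$$

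The following proposition collects what we need from [14].

**Proposition 2.1.**

*(i) Each $h_i$ is continuously differentiable, equals $c_ih$ on $I_i$ for some $c_i>0$, and is affine on either side of $I_i$.*

*(ii) The inequality $\ell_\alpha\ge0$ is valid for $K$ for all $\alpha$ in an open interval containing $I_0\cup I_1$.*

*(iii) There is a polytope $Q$ such that $K=\{x\in Q\mid \ell_\alpha(x)\ge0\text{ for all }\alpha\in I_0\cup I_1\}$.*

*Proof.* All numbers in this proof refer to [14]. Part (i) follows from the formulas in Lemmas 3.8 and 4.6. Part (iii) follows from Propositions 3.2, 3.9, 4.2 and 4.8. Case (A3) reduces to (A1), because the minimizers satisfy $x_1x_2=x_3$ and $\operatorname{conv}(S^=)$ is the intersection of $\operatorname{conv}(S^\ge)$ with a polytope (Corollaries 2.2 and 4.9).

For (ii), the inequality $\ell_\alpha\ge0$ is valid whenever the lifting function of [14] has an affine convex envelope. Under (A1), Lemma 3.5 gives this on $\frac{b_1}{b_2}[1/u_1,u_2]\supseteq I_0\cup I_1$. The left end belongs to $I_0\cup I_1$ only if $u_1^{b_1}\in\{l_3,u_3\}$. In that case the same lemma makes the lifting function concave on $[l_3,u_3]$ for all smaller $\alpha$. The right end is symmetric.

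Under (A2), Lemma 4.7(ii) gives the open interval with ends
$$\frac{1-l_1}{l_1^{-1/b_2}-1}\qquad\text{and}\qquad\frac{u_1u_2^{b_2}-u_3}{u_2-(u_3/u_1)^{1/b_2}}.$$
By strict convexity of $t^{b_2}$, it contains $I_0\cup I_1$ unless $l_1=1$ or $u_1u_2^{b_2}=u_3$. In those cases the corresponding end is read as a limit, and Lemma 4.5 makes the lifting function concave at and beyond it. $\square$

If $I_i$ is a single point, then $h_i$ is affine. We then move its one inequality into $Q$ and **regard $I_i$ as empty**. Junctions are counted after this convention.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $K$ and on choices declared fixed, but not on $\epsilon$ or on the relaxation. Fix $o\in\operatorname{int}K$ and define the *slack*
$$\delta(x)=1-\min\{\kappa\ge0\mid x-o\in\kappa(K-o)\}.$$
It is concave and Lipschitz, positive on $\operatorname{int}K$, zero on the boundary, and negative elsewhere. Every point of an $\epsilon$-relaxation has $\delta\ge-C\epsilon$.

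**Lemma 2.2.** *An LMI that is valid for $K$ is equivalent to one of no larger order such that $A(o)=I$, $A(x)\succeq\delta(x)I$ for $x\in\mathbb R^3$, and $\|A(x)-A(x')\|\le C|x-x'|$ for $x,x'\in\mathbb C^3$.*

*Proof.* Let $A_j$ be the coefficient of $x_j$. Since $A(o)\pm cA_j\succeq0$, each $A_j$ vanishes on $\ker A(o)$. Remove this kernel and apply a congruence to obtain $A(o)=I$. Then $\|A_j\|\le1/c$. If $x=o+\kappa(x'-o)$ with $x'\in K$, then $A(x)=(1-\kappa)I+\kappa A(x')\succeq(1-\kappa)I$. $\square$

At a junction the curvature of a slice of $K$ jumps, and the choice of slice controls the size of the jump.

**Lemma 2.3.** *For each junction and each $\rho\in(0,1)$, there are an affine map $\Phi:\mathbb R^2\to\mathbb R^3$ and a function $f$ with the following properties.*

*(i) On each side of $0$, $f$ agrees with a function analytic near $0$. Moreover, $f(t)=t^2+O(t^3)$ for $t\ge0$ and $f(t)=\rho t^2+O(|t|^3)$ for $t\le0$.*

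*(ii) For any fixed $o$ and all $(t,w)$ near the origin, $\delta(\Phi(t,w))$ equals $w-f(t)$ times a factor in $[c,C]$.*

*(iii) If $\Phi_1,\Phi_2$ belong to different junctions, the midpoint of $\Phi_1(0,0)$ and $\Phi_2(0,0)$ is interior to $K$.*

*Proof.* Fix $\lambda_1\in(0,1)$. The corresponding plane meets $\operatorname{int}K$. Put $H=\lambda_0h_0+\lambda_1h_1$. Since $h_i$ is differentiable, its minimizer is $y=(h_i',\,h_i-\alpha h_i')$. Hence
$$y(\alpha)=\big(H'(\alpha),\ H(\alpha)-\alpha H'(\alpha)\big)$$
lies in the slice of $K$ and satisfies $\ell_\alpha=0$.

We have $H''<0$ on both sides of the junction. Near it, $y(\alpha)$ therefore traces the graph of a strictly convex $C^1$ function with slope $-\alpha$ and second derivative $-1/H''(\alpha)$. The slice contains this graph and, by Proposition 2.1(ii), lies above its tangents. So the slice coincides locally with the epigraph.

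On the two sides of the junction, $H''/h''$ takes the values $\lambda_ic_i$ and $\lambda_0c_0+\lambda_1c_1$, for one index $i$. If the intervals meet in a single point, the values are $\lambda_0c_0$ and $\lambda_1c_1$ instead. In either case we can choose $\lambda_1$ so that their ratio is $\rho$. An affine change of coordinates in the plane then gives (i).

For small fixed $w_0>0$, the point $\Phi(0,w_0)$ is in the relative interior of the slice, hence in $\operatorname{int}K$. For small $t$, the function $w\mapsto\delta(\Phi(t,w))$ is concave and Lipschitz, vanishes at $f(t)$, and is at least $c$ at $w_0$. This gives (ii).

If (iii) failed, one supporting plane would contain both points. The $y$-part of its normal would be a nonzero multiple of $(\alpha,1)$ for two different values of $\alpha$, which is impossible. $\square$

## 3 Semidefinite relaxations of $K$

Let $m(\epsilon)$ be the least order of an LMI that defines an $\epsilon$-relaxation of $K$. Let $k_d(\epsilon)$ be the least number of LMIs of order at most $d$ that together define one.

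### 3.1 Lower bound on the order

We restrict $\operatorname{tr}A(x)^{-1}$ to a polynomial curve that follows the more curved side of a junction. The resulting rational function is large on the positive axis and comparatively small on a complex ray. The next lemma, a weighted form of Newman's argument [13], shows that this requires many zeros or poles.

**Lemma 3.1.** *Let $0<\theta<\pi$ and $r_0>0$. Let $\chi:\mathbb R\to[0,1]$ have Lipschitz constant $\kappa$ and compact support in $[\log(1/r_0),\infty)$. For a nonzero real polynomial $P$, let $n(P)$ count its zeros in $|t|\le r_0$ with multiplicity, and put*
$$\Lambda(P)=\int\chi(\sigma)\log\left|\frac{P(e^{-\sigma+i\theta})}{P(e^{-\sigma})}\right|d\sigma .$$
*Then*
$$-\tfrac{\theta^2}{2}\,n(P)-5\kappa\deg P\ \le\ \Lambda(P)\ \le\ \big(\pi\theta-\tfrac{\theta^2}{2}\big)n(P)+5\kappa\deg P .$$

*Proof.* Since $P$ is real, we may average the integrand over $\pm\theta$ and then factor $P$. A zero at the origin contributes nothing. By the series for $\log|1-z|$, a zero $e^{-s+i\phi}$ with $|\phi|\le\pi$ contributes $\int\chi(\sigma)k(\sigma-s)\,d\sigma$, where
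$$k(v)=\sum_{j\ge1}\frac{e^{-j|v|}}{j}\cos(j\phi)\,(1-\cos j\theta).$$
We have $\int|v\,k(v)|\,dv\le4\sum_j j^{-3}<5$, so this contribution is within $5\kappa$ of $\chi(s)\int k$. The identity $\sum_jj^{-2}\cos j\psi=\pi^2/6-\pi|\psi|/2+\psi^2/4$, valid for $|\psi|\le2\pi$, gives
$$\int k=\pi\max\{\theta-|\phi|,0\}-\theta^2/2.$$
Finally, $\chi(s)=0$ for zeros outside $|t|\le r_0$. Summing over the zeros proves the lemma. $\square$

**Proposition 3.2.** $m(\epsilon)\ge\big(J/(4\pi^2)-o(1)\big)L^2$.

*Proof.* Assume $J\ge1$. Fix $\theta\in(\pi/2,\pi)$, $\rho\in(0,\cos^2\theta)$ and an integer $N>12$. Apply Lemma 2.3 at each junction. If $J=2$, take $o$ to be the midpoint from Lemma 2.3(iii). Let $A$ have order $m$, be normalized as in Lemma 2.2, and define an $\epsilon$-relaxation. We may assume $m\le L^2$. Put $r_0=\epsilon^{1/N}$.

Consider one junction. Let $T(t)$ be $t^N$ plus the Taylor polynomial of degree $N$ of the right branch of $f$. For complex $t$, define
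$$\gamma(t)=\Phi(t,T(t)),\qquad F(t)=\det A(\gamma(t)),\qquad G(t)=\operatorname{tr}\operatorname{adj}A(\gamma(t)).$$
Then $F$ and $G$ are real polynomials of degree at most $Nm$, and $G/F=\operatorname{tr}A(\gamma)^{-1}$.

**Step 1: the positive axis.** For $0<r\le r_0$ we have $0<T(r)-f(r)\le2\epsilon$, so $A(\gamma(r))\succ0$. By Lemma 2.3(ii), the point $\Phi(r,f(r)-C\epsilon)$ lies outside the relaxation, so $A$ has a negative eigenvalue there. The least eigenvalue of $A(\gamma(r))$ is therefore at most $C\epsilon$, and
$$(G/F)(r)\ge c/\epsilon. \tag{1}$$

**Step 2: a complex ray.** Write $\gamma(re^{i\theta})=p+iq$ with $p,q\in\mathbb R^3$. Since $\cos\theta+\tan\theta\sin\theta=1/\cos\theta$ and $\cos2\theta+\tan\theta\sin2\theta=1$,
$$p+q\tan\theta=\Phi\big(r/\cos\theta,\ r^2+O(r^3)\big).$$
Here $\cos\theta<0$ and $\rho<\cos^2\theta$, so this point has slack at least $cr^2$. For every unit vector $v\in\mathbb C^m$,
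$$\operatorname{Re}\big[(1-i\tan\theta)\,v^*A(p+iq)v\big]=v^*A(p+q\tan\theta)v\ge cr^2.$$
Hence $\|A(p+iq)^{-1}\|\le C/r^2$, and
$$|(G/F)(re^{i\theta})|\le Cm/r^2. \tag{2}$$

**Step 3: many zeros are needed.** Let $\chi$ vanish outside $[L/N,L/2]$, equal $1$ on $[2L/N,L/2-L/N]$, and be linear on the two remaining intervals. By (1) and (2),
$$\Lambda(F)-\Lambda(G)\ge\int\chi(\sigma)\big(L-2\sigma-\log(Cm)\big)\,d\sigma\ge\Big(\frac14-\frac3N-o(1)\Big)L^2 .$$
The error terms in Lemma 3.1 are at most $5N^2m/L=O(L)$. Therefore
$$\big(\pi\theta-\tfrac{\theta^2}2\big)n(F)+\tfrac{\theta^2}2\,n(G)\ge\Big(\frac14-\frac3N-o(1)\Big)L^2. \tag{3}$$

**Step 4: few zeros are available.** Index the junctions by $j$ and put $M_j=A(\gamma_j(-r_0))$. Lemmas 2.2 and 2.3 give $M_j\succeq cr_0^2I$. We claim that
$$\prod_{j=1}^J\det M_j\ge(cr_0^2)^m. \tag{4}$$
This is immediate for $J=1$. For $J=2$, the midpoint of the two points $\gamma_j(-r_0)$ tends to $o$, so $M_1+M_2\succeq I$ for small $\epsilon$. Then (4) follows from
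$$\det M_1\det M_2=\det(M_1+M_2)\big/\det(M_1^{-1}+M_2^{-1}).$$

On the unit disc, $|F_j|\le C^m$. Dividing by the Blaschke factors of the zeros in $|t|\le r_0$ gives $|F_j(-r_0)|\le C^m(3r_0)^{n(F_j)}$. Together with (4), this yields
$$\sum_jn(F_j)\le(2+o(1))m.$$
The same bound holds for $\sum_jn(G_j)$, because $|G_j|\le C^m$ on the unit disc and $G_j(-r_0)\ge cF_j(-r_0)$.

Summing (3) over the junctions now gives
$$(2\pi\theta+o(1))\,m\ge J\Big(\frac14-\frac3N-o(1)\Big)L^2.$$
Let $\epsilon\to0$, then $N\to\infty$ and $\theta\to\pi/2$. $\square$

### 3.2 Upper bound on the order

#### 3.2.1 Secant inequalities

The families in Proposition 2.1 consist of pieces of the form $\alpha p+q-h(\alpha)s\ge0$, with $p,q,s$ affine in $x$. We first show that a short piece describes the cone over the hypograph of an operator monotone function.

**Lemma 3.3.** *Let $\alpha_0\ne\alpha_1$ lie in a fixed compact subset of $(0,\infty)$ and be sufficiently close. There are linear coordinates $(X,Y,Z)$ on the space of $(p,q,s)$ and a nonzero positive measure $\mu$ on $(0,\infty)$ such that*
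$$g(\xi)=\int\frac{\xi}{\xi+t}\,d\mu(t)$$
*satisfies $\xi g'(\xi)\ge g(\xi)/3$ for $\xi>0$ and the following holds. Up to a positive factor, $\alpha p+q-h(\alpha)s$ equals $X$ at $\alpha_0$, equals $Y$ at $\alpha_1$, and in between equals*
$$g'(\xi)X+\big(g(\xi)-\xi g'(\xi)\big)Y-Z, \tag{5}$$
*where $\xi$ increases continuously from $0$ to $\infty$ as $\alpha$ moves from $\alpha_0$ to $\alpha_1$.*

*Proof.* Substitute $\alpha=\alpha_0+(\alpha_1-\alpha_0)\eta$. By Taylor expansion and a linear change of $(p,q,s)$, the form becomes $\eta p+q+k(\eta)s$. As $\alpha_1-\alpha_0\to0$, we have $k(\eta)\to\eta^2$ uniformly on the complex disc $|\eta|\le4$. All limits below refer to this regime.

Let $v(\eta)=(-k'(\eta),\ \eta k'(\eta)-k(\eta),\ 1)$. At $v(\eta)$, the form with parameter $\eta'$ takes the value
$$k(\eta')-k(\eta)-k'(\eta)(\eta'-\eta). \tag{6}$$
Let $X$ and $Y$ be the forms with parameters $0$ and $1$. Let $Z$ be the linear form that vanishes at $v(0)$ and $v(1)$ and equals $1/4$ at $v(1/2)$. Along $v$,
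$$X=\eta^2e_1^2,\qquad Y=(1-\eta)^2e_2^2,\qquad Z=\eta(1-\eta)e_3,$$
where the $e_j$ are holomorphic, real on the real axis, and tend to $1$ uniformly on $|\eta|\le3$. In particular, $(X,Y,Z)$ are coordinates.

The map $\zeta=\eta e_1/(\eta e_1+(1-\eta)e_2)$ tends to the identity and fixes $0$ and $1$. So it is increasing on $[0,1]$ and has a holomorphic inverse on $|\zeta|\le2$. Regard $e=e_3/(e_1e_2)$ as a function of $\zeta$. We may assume $|e-1|\le1/2$ and $|e'/e|\le1/2$ on $|\zeta|\le1$.

With $\tau=\zeta/(1-\zeta)$, the curve satisfies $X/Y=\tau^2$ and $Z/Y=g(\tau^2)$, where
$$g(\tau^2):=\tau\,e\big(\tau/(1+\tau)\big),\qquad\operatorname{Re}\tau>0.$$
If $\omega=\arg\tau\in(0,\pi/2)$, then $|\operatorname{Im}\zeta|\le\omega$, and so $|\arg e(\zeta)|\le\omega/2$. Thus $g$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into itself. Every such function has the form $a+a'\xi+\int\xi(\xi+t)^{-1}d\mu(t)$ with $a,a'\ge0$ and $\mu\ge0$ [18, Theorem 6.2]. Since $g(\xi)\le2\sqrt\xi$, we have $a=a'=0$. Also,
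$$\xi g'/g=\tfrac12\big(1+\zeta(1-\zeta)e'/e\big)\ge\tfrac13.$$

Finally, $k$ is strictly convex on $[0,1]$. By (6), the form with parameter $\eta\in(0,1)$ vanishes at $v(\eta)$ and is positive on the rest of $v([0,1])$. It is therefore a positive multiple of the tangent form (5). $\square$

The inequalities with $\alpha$ between $\alpha_0$ and $\alpha_1$ thus define the cone
$$\mathcal C=\operatorname{cl}\{(X,Y,Z)\mid X,Y>0,\ Z\le Yg(X/Y)\}.$$
Choose distinct *nodes* $\tau_1,\dots,\tau_n>0$ and put $\xi_j=\tau_j^2$. Let $U_{ij}\xi+V_{ij}$ be the secant of $g$ through $\xi_i$ and $\xi_j$, or the tangent if $i=j$. The *secant inequality* is the real LMI
$$M:=\big(U_{ij}X+V_{ij}Y-Z\big)_{i,j=1}^n\succeq0. \tag{7}$$
Its diagonal consists of $n$ inequalities of the family. For $g(\xi)=\sqrt\xi$, its entries are $(X+\tau_i\tau_jY)/(\tau_i+\tau_j)-Z$. Its validity is a form of Kraus's criterion for matrix convexity [11]. Its strength is governed by
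$$B(\tau)=\prod_{j=1}^n\frac{\tau_j-\tau}{\tau_j+\tau}.$$

**Lemma 3.4.** *Inequality (7) is valid for $\mathcal C$. Conversely, if (7) holds, $X,Y>0$ and $\tau=\sqrt{X/Y}$, then*
$$Z\le Yg(\tau^2)\left(1+\frac{4B(\tau)^2}{(1-B(\tau)^2)^2}\right).$$

*Proof.* Put $\xi=X/Y$. At $\xi$, the secant of $\xi/(\xi+t)$ through $\xi_i$ and $\xi_j$ exceeds this function by
$$\frac{t(\xi-\xi_i)(\xi-\xi_j)}{(\xi+t)(\xi_i+t)(\xi_j+t)}.$$
Hence, for $z\in\mathbb R^n$,
$$z^TMz=\big(Yg(\xi)-Z\big)\Big(\sum_jz_j\Big)^2+Y\int\frac{t}{\xi+t}\Big(\sum_jz_j\frac{\xi-\xi_j}{t+\xi_j}\Big)^2d\mu(t). \tag{8}$$
This proves validity.

For the converse, if $\tau$ is a node, use the corresponding diagonal entry. Otherwise, consider the rational function $(B(\omega)-B(-\omega))/\omega$. It is even, vanishes at infinity, and has only simple poles, at $\pm\tau_j$. So it equals $\varphi(-\omega^2)$, where $\varphi(t)=\sum_ja_j/(t+\xi_j)$ with real $a_j$. Since $|B|=1$ on the imaginary axis, $\varphi(t)^2\le4/t$ for $t>0$.

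Take $z_j=a_j/(\xi-\xi_j)$. The integral in (8) is then at most $4g(\xi)/\xi$, and
$$\sum_jz_j=-\varphi(-\xi)=\big(B(\tau)^{-1}-B(\tau)\big)/\tau.$$
The claim follows from $z^TMz\ge0$. $\square$

#### 3.2.2 Choice of nodes

We say that a set of nodes *covers* $\tau$ if $|B(\tau)|\le\sqrt\epsilon/(2\tau)$. Part (ii) below uses the tapered clustering familiar in rational approximation; see [21].

**Lemma 3.5.** *Fix $0<\tau_-<\tau_+$ and $d\ge1$.*

*(i) One set of $O(L)$ nodes covers $[\tau_-,\tau_+]$.*

*(ii) One set of $L^2/(4\pi^2)+O(L\log L)$ nodes covers $[\sqrt\epsilon,\tau_+]$.*

*(iii) There are $O(\epsilon^{-1/(2d)})$ sets of $d$ nodes that together cover $[\sqrt\epsilon,\tau_+]$.*

*Proof.* (i) For nodes in the interval, each factor of $B$ has modulus at most $(\tau_+-\tau_-)/(\tau_++\tau_-)<1$.

(ii) Write $\tau=\sqrt\epsilon\,e^\sigma$, where $0\le\sigma\le\sigma_+=L/2+O(1)$, and write the nodes in the same way. Then
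$$-\log|B(\tau)|=\sum_j\psi(|\sigma-\sigma_j|),$$
where $\psi(v)=\log\coth(v/2)$ is decreasing and $\int_0^\infty\psi=\pi^2/4$. We need this sum to be at least $\sigma+\log2$.

Put $D=\log L$ and $\sigma_j=\pi\sqrt j-5D$ for $j\ge1$. Stop at the first $j$ with $\sigma_j\ge\sigma_++D$. This gives the stated number of nodes.

The nodes extend to both ends of $[\sigma-D,\sigma+D]$. Since $\sigma_{j+1}-\sigma_j\le\pi/(2\sqrt j)$, each gap that meets this window has length at most $\Delta=\pi^2/(2(\sigma+3D))$. As $1/\Delta=O(L)$,
$$\sum_j\psi(|\sigma-\sigma_j|)\ge\frac2\Delta\int_\Delta^D\psi\ge\frac{\pi^2}{2\Delta}-2\log\frac1\Delta-O(1)\ge\sigma+D-O(1).$$
This suffices for small $\epsilon$.

(iii) Cover the range by dyadic intervals $[r,2r]$, starting at $r=\sqrt\epsilon$. Cut each into $\lceil(4r/\sqrt\epsilon)^{1/d}\rceil$ equal parts, and put $d$ nodes in each part. On that part, $|B|\le\sqrt\epsilon/(4r)$. Summing the geometric series gives the count. $\square$

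**Proposition 3.6.** *Let $J'=2$ if $I_0\cap I_1$ is a single point, and $J'=J$ otherwise. Then*
$$m(\epsilon)\le J'\Big(\frac{L^2}{4\pi^2}+O(L\log L)\Big)+O(L),$$
*and $k_d(\epsilon)=O(\epsilon^{-1/(2d)})$ for each fixed $d$.*

*Proof.* Split $I_0\cup I_1$ into the *central piece* $I_0\cap I_1$, if it has positive length, and the *side pieces*, which are the closures of the components of the symmetric difference. On each piece, $\ell_\alpha=\alpha p+q-h(\alpha)s$ for affine functions $p,q,s$. Call an end of a side piece *hard* if it lies in $I_0\cap I_1$. Counted piece by piece, there are $J'$ hard ends.

The formula of a piece remains valid for $K$ slightly beyond any end that is not hard. Indeed, near such an end, continuing the formula either leaves $h_i$ unchanged or replaces it by $c_ih$, and $c_ih\le h_i$ by concavity. So the continued form is at least $\ell_\alpha$ on $K$, and Proposition 2.1(ii) applies.

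Cut the pieces into finitely many short intervals, independently of $\epsilon$. Enlarge each slightly at both ends, except at a hard end. Apply Lemma 3.3 to the enlarged interval, with $\alpha_0$ equal to the hard end if there is one. Then $(X,Y,Z)\in\mathcal C$ on $K$. The original interval corresponds to $\sqrt\xi\in[\tau_-,\tau_+]$, where $\tau_+<\infty$, and $\tau_->0$ except for $J'$ intervals. For those $J'$ intervals, reset $\tau_-=\sqrt\epsilon$.

Impose $x\in Q$. For each interval, also impose:

- $X\ge0$ and $Y\ge0$;
- nonnegativity of (5) at $\xi=\tau_-^2$ and $\xi=\tau_+^2$;
- secant inequalities whose node sets cover $[\tau_-,\tau_+]$.

All these constraints are valid, and Lemma 3.5 gives the stated sizes. We claim that they imply $\ell_\alpha(x)\ge-C\epsilon$ for every $\alpha$ in the original interval. The derivative of (5) with respect to $\xi$ is $g''(\xi)(X-\xi Y)$.

**Case 1: $X\ge\tau_+^2Y$, or $X\le\tau_-^2Y$ and there is no hard end.** The form (5) is smallest at the corresponding end of the range, where it is nonnegative.

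**Case 2: $X\le\epsilon Y$ and there is a hard end.** The tangent at $\xi=\epsilon$ gives $Z\le Yg(\epsilon)$, so $(\epsilon Y,Y,Z)\in\mathcal C$.

**Case 3: $\tau_-^2Y<X<\tau_+^2Y$.** Put $\xi=X/Y\ge\epsilon$. Lemma 3.4 gives $Z\le Yg(\xi)(1+2\epsilon/\xi)$. Since $\xi g'\ge g/3$, we have $\kappa g(\xi)\le g(\kappa^3\xi)$ for $\kappa\ge1$. Hence $Z\le Yg(\xi+26\epsilon)$, that is, $(X+26\epsilon Y,Y,Z)\in\mathcal C$.

As $Y$ is bounded on $Q$, the claim follows. Since $\ell_\alpha(o)\ge c$ on $I_0\cup I_1$, Proposition 2.1(iii) gives $o+(x-o)/(1+C\epsilon)\in K$. We have built a $C\epsilon$-relaxation, and it remains to rescale $\epsilon$. $\square$

Propositions 3.2 and 3.6 together give the main result.

**Theorem 3.7.** *Assume (A1), (A2) or (A3). If $I_0\cap I_1$ is not a single point, then*
$$m(\epsilon)=\Big(\frac{J}{4\pi^2}+o(1)\Big)\log^2\frac1\epsilon .$$
*If it is a single point, then $1-o(1)\le4\pi^2m(\epsilon)/L^2\le2+o(1)$. If $J=0$, then $m(\epsilon)=O(L)$.* $\square$

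### 3.3 Constraints of bounded order for the bilinear term

A second-order cone constraint in three variables whose feasible set has nonempty interior reduces to a Lorentz cone of dimension at most four. It is therefore a Hermitian LMI of order at most two, and conversely. Thus $k_2(\epsilon)$ is the least number of second-order cone constraints.

**Theorem 3.8.** *Assume (A3), and let $I_0$ and $I_1$ be nonempty and different. Then $k_d(\epsilon)=\Theta(\epsilon^{-1/(2d)})$ for each fixed $d$. Moreover, $m(\epsilon)=\Theta(L)$ if the intervals are disjoint, and $m(\epsilon)=\Theta(L^2)$ otherwise.*

*Proof.* We show that $k_d(\epsilon)\ge c\,\epsilon^{-1/(2d)}$ with $c$ independent of $d$. Taking $d=m(\epsilon)$ then gives $m(\epsilon)=\Omega(L)$. The other claims follow from Proposition 3.6 and Theorem 3.7, since different intervals that meet have a junction.

Choose $\{i,j\}=\{0,1\}$ and an open interval of slopes in $I_i\setminus I_j$. For these slopes, the minimizer for $h_j$ is a fixed point $v$. The minimizer for $h_i$ moves along a hyperbola $x_1x_2=\beta$, where $\beta\in\{l_3,u_3\}$. Put
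$$E(x)=(x_1-\lambda_jv_1)(x_2-\lambda_jv_2)-\lambda_i^2\beta .$$
In every slice with $0<\lambda_1<1$, the hyperbola $E=0$ has an arc on the boundary of $K$, and $E>0$ at the midpoint of a chord of that arc. Since $I_j\neq\emptyset$, the set $S$ has points with $\lambda_j=1$ other than $v$, and $E<0$ at those points. So $E$ vanishes at an interior point of $K$, which we take as $o$.

In the slice through $o$, parametrize the hyperbola by
$$\gamma(t)=(\lambda_jv_1+t,\ \lambda_jv_2+\lambda_i^2\beta/t,\ o_3).$$
Then $o=\gamma(t_*)$ for some $t_*\neq0$, and $\gamma(t)\in\partial K$ for $t$ in a compact interval $D\subset(0,\infty)$ of positive length.

Suppose $k$ normalized LMIs of order at most $d$ define an $\epsilon$-relaxation. For each $t\in D$, some point within $C\epsilon$ of $\gamma(t)$ violates one of them. The least eigenvalue of that LMI at $\gamma(t)$ lies in $[0,C\epsilon]$. Among $2dk+1$ points of $D$ with spacing $\Delta=|D|/(2dk)$, one LMI $A$ has this property at $2d+1$ points.

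The polynomial $F(t)=(t/t_*)^d\det A(\gamma(t))$ has degree at most $2d$, and $|F|\le C^d\epsilon$ at those points. Lagrange interpolation and $(2d)!\ge(2d/e)^{2d}$ give
$$1=F(t_*)\le C^d\epsilon\sum_{r=0}^{2d}\frac{\Delta^{-2d}}{r!\,(2d-r)!}\le(Ck)^{2d}\epsilon .\qquad\square$$

The remaining bilinear instances need only linear inequalities and at most one second-order cone constraint. This follows from [4, Propositions 4 and 5] if an interval is empty, and from the globally valid inequality (37) of [14] if $I_0=I_1$.

**Example 3.9.** Example 3.12 of [14] is the covering set with $b=(1,2)$, $l=(1,1,16)$ and $u=(36,5,54)$. Here $I_0=[1/32,2]$ and $I_1=[\sqrt6/144,125/108]$. Thus $J=2$, and the best error attainable by an LMI of order $m$ is $\exp(-(\pi+o(1))\sqrt{2m})$.

## 4 Polynomial relaxations of $K$

We now allow arbitrary real polynomial inequalities in $x$.

### 4.1 Lower bound on the degrees

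The *amoeba* of a nonzero polynomial in two variables is the image of its zero set in $(\mathbb C\setminus\{0\})^2$ under $(t,w)\mapsto(\log|t|,\log|w|)$. Passare and Rullgård [16] proved that its area is at most $\pi^2$ times the area of the Newton polygon.

**Proposition 4.1.** *Let $J\ge1$. If finitely many inequalities $P_\nu\ge0$ of degrees $d_\nu$ define an $\epsilon$-relaxation of $K$, then*
$$\sum_\nu d_\nu^2\ge\frac{L^2}{12\pi^2}-O(L).$$

*Proof.* Apply Lemma 2.3 with $\rho=1/2$. Put $\tilde P_\nu(t,w)=P_\nu(\Phi(t,t^2-w))$, and discard those that vanish identically. The Newton polygon of $\tilde P_\nu$ lies in the triangle with vertices $(0,0)$, $(2d_\nu,0)$ and $(0,d_\nu)$. So its amoeba has area at most $\pi^2d_\nu^2$.

For a large constant $C$, let
$$\Omega=\{(t,w)\mid t>0,\ C\max\{\epsilon,t^3\}<w<t^2/4\}.$$
Let $(t,w)\in\Omega$. By Lemma 2.3(ii), this pair corresponds to a point outside the relaxation, while $(t,-w)$ and $(-t,\pm w)$ correspond to points of $K$. Hence, for some $\nu$, the product of the four values $\tilde P_\nu(\pm t,\pm w)$ is at most zero.

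Suppose $\tilde P_\nu$ had no zero on the torus $|t'|=t$, $|w'|=w$. Then the number $n$ of zeros of $\tilde P_\nu(\cdot,w')$ in $|t'|<t$ would be the same for all $|w'|=w$. For $w'=\pm w$ this polynomial is real, so $\tilde P_\nu(t,w')\tilde P_\nu(-t,w')$ has sign $(-1)^n$. The product of the four values would be positive, a contradiction.

The amoebas therefore cover the logarithmic image of $\Omega$. For $w=e^{-s}$ with $O(1)\le s\le L-O(1)$, the admissible values of $\log t$ form an interval of length $s/6-O(1)$. The image thus has area $L^2/12-O(L)$. $\square$

### 4.2 Upper bound for the bilinear term

The following construction adapts the use of rational functions in [6].

**Proposition 4.2.** *Assume (A3). For $4\le d\le L$, there is an $\epsilon$-relaxation defined by $O(L^2/d^2)$ inequalities of degree at most $d$, where the constant does not depend on $d$.*

*Proof.* Consider one of the at most three pieces from the proof of Proposition 3.6. Since $h(\alpha)=\sqrt\alpha$, we can write
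$$\ell_\alpha=X(1-\eta)^2-2Z\eta(1-\eta)+Y\eta^2,$$
where $\eta\in[0,1]$ is affine in $\sqrt\alpha$ and $X,Y,Z$ are affine in $x$. Put $W=Z^2-XY$. On $K$ we have $X,Y\ge0$, and $Z\le0$ or $W\le0$. Scale so that $|Z|,|W|\le1$ on $Q$.

If the functions $r$ and $\tilde r$ are nonpositive on $(-\infty,0]$, then
$$(r(Z)-1)^2+(\tilde r(W)-1)^2\ge1 \tag{9}$$
is valid for $K$. It is violated whenever both $r(Z)$ and $\tilde r(W)$ lie in $[0.4,1.6]$.

Take a family of such functions in which every $\xi\in[\epsilon^2,1]$ is mapped into $[0.4,1.6]$ by some member. Impose $x\in Q$, $X,Y\ge0$, and (9) for all pairs of members. Then $Z\le\epsilon^2$ or $W\le\epsilon^2$. Hence $Z\le\sqrt{XY}+\epsilon$ and $\ell_\alpha\ge-C\epsilon$. As in Proposition 3.6, doing this for each piece gives a $C\epsilon$-relaxation.

For $d<24$, use the $O(L)$ functions $r(\xi)=2^j\xi$. Then (9) is quartic.

For $d\ge24$, put $n=\lfloor d/12\rfloor-1$ and use
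$$r(\xi)=\frac12\sum_{j=j_0}^{j_0+n}\frac{2^j\xi}{1+4^j\xi^2}.$$
On $[2^{-j_0-n},2^{-j_0}]$, two terms of the sum are at least $2/5$. The whole sum is at most $\sum_{j\in\mathbb Z}\min\{2^j\xi,(2^j\xi)^{-1}\}\le3$. So $O(L/n)$ such functions suffice. After its positive denominators are cleared, (9) has degree at most $12(n+1)\le d$. $\square$

Propositions 4.1 and 4.2 give the following.

**Theorem 4.3.** *Assume $J\ge1$. Under (A1), (A2) or (A3), every $\epsilon$-relaxation defined by polynomial inequalities of degrees $d_\nu$ has $\sum_\nu d_\nu^2\ge L^2/(12\pi^2)-O(L)$. Under (A3), the least number of inequalities of degree at most $d$ that define an $\epsilon$-relaxation is $\Theta(L^2/d^2)$, uniformly for $4\le d\le L$.* $\square$

**Example 4.4.** Consider $x_3=x_1x_2$ with $x_1,x_2\in[1,3]$ and $x_3\in[2,4]$. Here $I_0=[1/2,2]$ and $I_1=[4/9,9/4]$, so $J=2$. The smallest $\epsilon$-relaxations have the following sizes.

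| Constraints allowed | Smallest size |
|---|---|
| Linear inequalities | $\Theta(\epsilon^{-1/2})$ constraints |
| Second-order cones | $\Theta(\epsilon^{-1/4})$ constraints |
| Quartic inequalities | $\Theta(L^2)$ constraints |
| One LMI | order $(1+o(1))L^2/(2\pi^2)$ |

If $u_3$ is raised to $9/2$, the two intervals coincide. Linear inequalities and one second-order cone constraint are then exact.

## 5 Conclusion

When a junction is present, the piecewise descriptions of [4, 14] cannot be turned into finite systems of globally valid polynomial or linear matrix inequalities in the original variables. Approximation is nevertheless inexpensive. The secant inequalities complete a diagonal matrix of lifted linear cuts to a full matrix. Unless the two intervals meet in a single point, no valid LMI improves on their leading constant.

Three questions remain open. The first is the exact constant when the intervals meet in a single point, where our bounds differ by a factor of two. The second is the constant for $\operatorname{conv}(S^=)$ with $b_2>1$, where covering and packing junctions can occur together. The third is whether Proposition 4.1 has the right order for irrational exponents.
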